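# POSITIVE SEMIDEFINITE APPROXIMATE HESSIAN MATRICES AND THE COST OF SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many matrices an approximate Hessian, in the sense of Jeyakumar and Wang, needs in order to exhibit convexity. For convex $C^{1,1}$-functions on $\mathbb R^n$, $n\ge2$, the worst-case number of positive semidefinite matrices, not required to be symmetric, is exactly $a(n)+2\le 2n-1$. Here $a(n)$ is the least target dimension of a nonsingular alternating bilinear map on $\mathbb R^n$. If the matrices must also be symmetric, no finite number suffices in general. For strongly convex functions with condition number $\kappa$, the worst-case number of symmetric positive definite matrices lies between two absolute multiples of $n\sqrt\kappa$. We apply these results to conic penalty functions and to second-order optimality conditions.

## 1. Introduction

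The approximate Hessians of Jeyakumar and Wang [11] differ in two ways from the generalized Hessian of Hiriart-Urruty, Strodiot and Nguyen [7]. They may be finite sets, as in the examples of [11], and their elements need not be symmetric. In an optimality condition, a finite approximate Hessian leaves only finitely many matrices to be tested for positivity. This suggests two questions. How many matrices are needed if they are all to be positive? Does it matter whether they are symmetric?

Dropping symmetry may seem useless, since the generalized Hessian consists of symmetric matrices and a quadratic form ignores skew-symmetric parts. In fact it changes the answer completely. The following table gives our worst-case counts at a point of $\mathbb R^n$, $n\geq 2$. The number $a(n)$ is defined in Section 3. No bound is imposed on the norms of the matrices.

| Functions | Matrices | Number needed |
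|---|---|---|
| convex, $C^{1,1}$ | positive semidefinite | exactly $a(n)+2$ |
| convex, $C^{1,1}$ | symmetric positive semidefinite | infinite |
| strongly convex, condition number $\kappa$ | positive definite | at most $a(n)+2$ |
| strongly convex, condition number $\kappa$ | symmetric positive definite | of order $n\sqrt\kappa$ |

The number $a(n)+2$ equals $3$ for $n=2$, $5$ for $n=3,4$, $9$ for $5\le n\le8$, and $2n-1$ for $n=2^r+1$. The cost of symmetry is already visible in familiar functions. We show that half the squared distance to a closed convex cone has a finite approximate Hessian of symmetric positive semidefinite matrices at the origin if and only if the cone is polyhedral.

The general theory of approximate Jacobians is developed in [8, 9], and their positive semidefiniteness is related to monotonicity in [10]. We know of no earlier bounds on the number of matrices required. That a set of matrices acts only through its images of single vectors is the idea behind Sweetser's plenary hull [14]. Enclosing well-conditioned matrices in a polyhedral set of positive semidefinite ones goes back to Motzkin and Wasow [12]; see also [5]. That is a much stronger requirement than ours, and we compare the two in Section 4. Our proofs borrow from the theory of nonsingular bilinear maps [4, 13, 16], from convex geometry [1] and from quantized measurements [2, 3, 6], as indicated where each idea is used.

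The paper is arranged as follows. Section 2 reduces the worst case to a single test function. Section 3 gives the exact count without symmetry, and Section 4 gives the order of the count with symmetry. Section 5 treats conic penalty functions, and Section 6 draws the consequences for optimality conditions.

## 2. Approximate Hessians of convex functions

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $co$ for the convex hull. For square matrices, symmetric or not, $M\succeq Q$ means that $\langle (M-Q)u,u\rangle\ge0$ for all $u$. Positive semidefiniteness and positive definiteness are understood in this sense. A $C^{1,1}$-function is one whose gradient is locally Lipschitz.

**DEFINITION 2.1** ([11]). Let $f:\mathbb R^n\to\mathbb R$ be $C^1$. A nonempty compact set $K$ of $n\times n$ matrices is an **approximate Hessian** of $f$ at $x$ if
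$$\limsup_{t\downarrow0}\frac{\langle\nabla f(x+tu)-\nabla f(x),v\rangle}{t}\le\max_{M\in K}\langle Mu,v\rangle\qquad\forall u,v\in\mathbb R^n.\tag{2.1}$$

Our matrices are the transposes of those in [11], which affects none of the properties studied here. If $f$ is $C^{1,1}$, its generalized Hessian $\partial_H^2f(x)$ is the convex hull of all limits of Hessian matrices at points tending to $x$. It is an approximate Hessian [11, Section 2].

Let $\Delta(u)$ denote the set of cluster points of $(\nabla f(x+tu)-\nabla f(x))/t$ as $t\downarrow0$.

**LEMMA 2.1.** *A nonempty compact set $K$ is an approximate Hessian of $f$ at $x$ if and only if, for every unit vector $u$, the above quotient stays bounded as $t\downarrow0$ and $\Delta(u)\subseteq co(K)u$.*

PROOF. Both sides of (2.1) are positively homogeneous in $u$. Taking for $v$ the coordinate vectors and their negatives gives boundedness. When the quotient is bounded, the two sides of (2.1) are the support functions of $\Delta(u)$ and of the compact convex set $co(K)u$. ∎

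For $0\le\alpha<\beta$, let $\mathcal F(\alpha,\beta)$ be the class of $C^1$-functions $f$ for which $f-\frac\alpha2|\cdot|^2$ and $\frac\beta2|\cdot|^2-f$ are convex. When $\alpha>0$, we call $\kappa=\beta/\alpha$ the *condition number*. These functions are $C^{1,1}$, and their generalized Hessians lie in
$$\mathcal I=\{H=H^T:\ \alpha I\preceq H\preceq\beta I\}.$$

Every vector of norm at most $|u|$ is the image of $u$ under a symmetric contraction, namely a multiple of a reflection or of $I$. Hence $\mathcal Iu$ is the closed ball $B(u)$ with diameter $[\alpha u,\beta u]$. For $|u|=1$ its support function is
$$\max_{w\in B(u)}\langle w,v\rangle=\frac{\beta+\alpha}2\langle u,v\rangle+\frac{\beta-\alpha}2|v|.\tag{2.2}$$

The next proposition shows that one function is the worst case for the whole class.

**PROPOSITION 2.1.** *There is a function $f_*\in\mathcal F(\alpha,\beta)$, with $\nabla f_*(0)=0$ and $\partial_H^2f_*(0)=\mathcal I$, such that the following are equivalent for every nonempty compact set $K$ of matrices:*

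(a) *$K$ is an approximate Hessian of $f_*$ at $0$;*

(b) *$B(u)\subseteq co(K)u$ for every unit vector $u$;*

(c) *$K$ is an approximate Hessian of every $f\in\mathcal F(\alpha,\beta)$ at every point.*

PROOF. Choose a sequence $H_1,H_2,\dots$ in the interior of $\mathcal I$, relative to the symmetric matrices, having every point of $\mathcal I$ as a cluster point. Fix a smooth function $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Given $T_j\ge1$, put $s_1=0$ and $s_{j+1}=s_j+T_j$. Define $H(s)=H_1$ for $s\le0$, and
$$H(s)=H_j+\chi\Big(\frac{s-s_j}{T_j}\Big)(H_{j+1}-H_j)\qquad(s_j\le s\le s_{j+1}).$$
Set $f_*(0)=0$ and $f_*(x)=\frac12\langle H(-\log|x|)x,x\rangle$ for $x\neq0$.

With $s=-\log|x|$, differentiation gives
$$\|\nabla^2f_*(x)-H(s)\|\le3\big(\|H'(s)\|+\|H''(s)\|\big).$$
On $[s_j,s_{j+1}]$ the right-hand side is $O(1/T_j)$, and the segment $[H_j,H_{j+1}]$ is a compact subset of the interior of $\mathcal I$. We may therefore choose the $T_j$ so that $\nabla^2f_*(x)\in\mathcal I$ for all $x\ne0$. Since $\nabla f_*(x)=O(|x|)$, the function is $C^1$ and $\nabla f_*(0)=0$. The two required convexity properties hold on segments avoiding the origin, and hence on all segments by continuity.

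Near the sphere $|x|=e^{-s_j}$ we have $f_*(x)=\frac12\langle H_jx,x\rangle$. Thus $\partial^2_Hf_*(0)=\mathcal I$, and $\Delta(u)\supseteq\mathcal Iu=B(u)$ at the origin. By Lemma 2.1, (a) implies (b). Since $\mathcal I$ is an approximate Hessian of every function in the class at every point, the same lemma shows that (b) implies (c). Finally, (c) contains (a). ∎

## 3. Positive semidefinite approximate Hessians

**DEFINITION 3.1.** An alternating bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^k$ is **nonsingular** if it is nonzero on every linearly independent pair. We denote by $a(n)$ the least $k$ for which such a map exists.

The components of such a map are forms $\langle A_iu,v\rangle$ with $A_i$ skew-symmetric. Nonsingularity says that the vectors $A_iu$ span $u^\perp$ for every $u\ne0$; compare [16, Theorem 2.1] for the symmetric analogue. The following estimates are classical in nature, and we include their short proof.

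**PROPOSITION 3.1.** *We have $2^{\lceil\log_2n\rceil}-1\le a(n)\le2n-3$. Moreover, $a(2)=1$, $a(3)=a(4)=3$, and $a(n)=7$ for $5\le n\le8$.*

PROOF. Consider the $2n-3$ forms
$$\sum_{i<j,\ i+j=s}(u_iv_j-u_jv_i),\qquad 3\le s\le2n-1.$$
Every plane has a basis $u,v$ whose first nonzero coordinates occur at places $p<q$. On this basis the form with $s=p+q$ equals $u_pv_q\ne0$. This proves the upper bound.

Adjoining $\langle u,v\rangle$ to a nonsingular alternating map gives a bilinear map into $\mathbb R^{a(n)+1}$ that vanishes only when $u=0$ or $v=0$. By the Stiefel–Hopf theorem [13, Chapter 12], if a bilinear map with this property takes values in $\mathbb R^N$, then $\binom Nj$ is even for $N-n<j<n$. If $2^r<n$, this fails for $N=2^{r+1}-1$ and $j=2^r$. Hence $a(n)+1\ge2^{r+1}$.

Left multiplication by the imaginary units of the complex numbers, quaternions and octonions gives $a(n)\le n-1$ for $n=2,4,8$. Restriction to subspaces gives the remaining values. ∎

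We now show that any approximate Hessian can be replaced by a small one without losing a given quadratic lower bound.

**THEOREM 3.1.** *Let $f$ be $C^1$, let $K$ be an approximate Hessian of $f$ at $x$, and suppose that $M\succeq Q$ for all $M\in K$. Then $f$ has an approximate Hessian $K'$ at $x$ with at most $a(n)+2$ elements, all satisfying $M\succeq Q$.*

PROOF. Let $A_1,\dots,A_k$, with $k=a(n)$, define a nonsingular alternating map, and put $A_0=-(A_1+\dots+A_k)$. For an orthonormal pair $u,v$, the numbers $\langle A_iu,v\rangle$ have sum zero and are not all zero. By compactness, their maximum is at least some $\rho>0$ independent of the pair. So for every unit vector $u$, the set $co\{A_0u,\dots,A_ku\}$ contains the ball of radius $\rho$ about $0$ in $u^\perp$.

Let $c=\max_{M\in K}\|M-Q\|$, choose $T>2c\max\{1,1/\rho\}$, and set
$$K'=\{Q+TA_0,\ \dots,\ Q+TA_k,\ Q+TI\}.$$
All these matrices satisfy $M\succeq Q$. If $|u|=1$ and $w\in co(K)u$, then $w=Qu+\tau u+y$ with $0\le\tau\le c$, $y\perp u$ and $|y|\le c$. With $\lambda=\tau/T\le\frac12$ we have
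$$w=\lambda(Q+TI)u+(1-\lambda)\Big(Qu+\frac y{1-\lambda}\Big),\qquad\frac{|y|}{1-\lambda}\le T\rho.$$
Thus $w\in co(K')u$, and Lemma 2.1 applies. ∎

**EXAMPLE 3.1.** Let $J$ be the rotation of $\mathbb R^2$ through a right angle. The triangle with vertices $(0,\pm2)$ and $(2,0)$ contains the disc with diameter $[(0,0),(1,0)]$. By Proposition 2.1, the three positive semidefinite matrices $2J,-2J,2I$ form an approximate Hessian of every convex function on $\mathbb R^2$ with $1$-Lipschitz gradient, at every point.

The construction of Theorem 3.1 is optimal in every dimension.

**THEOREM 3.2.** *Let $K$ be a finite approximate Hessian of $f_*\in\mathcal F(\alpha,\beta)$ at $0$, and suppose that $M\succeq\alpha I$ for all $M\in K$. Then $K$ has at least $a(n)+2$ elements, and they are not all symmetric.*

PROOF. Write the elements of $K$ as $\alpha I+S_i+A_i$, $1\le i\le N$, where $S_i$ is symmetric positive semidefinite and $A_i$ is skew-symmetric. Let $u,v$ be orthonormal and let $\epsilon>0$. By (2.2), the support function of $B(u)-\alpha u$ at $\epsilon v-u$ is
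$$\tfrac{\beta-\alpha}2\big(\sqrt{1+\epsilon^2}-1\big)>0.$$
Proposition 2.1 therefore provides an index $i$ with
$$\epsilon\langle(S_i+A_i)u,v\rangle>\langle S_iu,u\rangle\ge0.$$
One index serves for a sequence $\epsilon\downarrow0$. For this index $\langle S_iu,u\rangle=0$, and so $S_iu=0$. We have proved that
$$\text{for every orthonormal pair }u,v\text{ there is an }i\text{ with }S_iu=0\text{ and }\langle A_iu,v\rangle>0.\tag{3.1}$$
In particular, some $A_i$ is nonzero.

Let $P=\{i:S_i=0\}$. If $u$ lies outside the finitely many proper subspaces $\ker S_i$, $i\notin P$, the index in (3.1) belongs to $P$. Hence $P\ne\emptyset$. By continuity, and by replacing $v$ with $-v$,
$$\min_{i\in P}\langle A_iu,v\rangle\le0\le\max_{i\in P}\langle A_iu,v\rangle\tag{3.2}$$
for every orthonormal pair. The complement $P^c$ is also nonempty, because $\beta u\in co(K)u$.

Let $W\subseteq\mathbb R^N$ be the two-dimensional space of vectors that are constant on $P$ and constant on $P^c$. Put $A(u,v)=(\langle A_iu,v\rangle)_{i=1}^N$, and suppose that $A(u,v)\in W$ for an orthonormal pair. By (3.2), its value on $P$ is zero. So $A(u,v)$ cannot have both a positive and a negative entry. This contradicts (3.1), applied to $v$ and to $-v$.

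Consequently $A$, followed by the quotient map $\mathbb R^N\to\mathbb R^N/W$, is a nonsingular alternating map. Thus $N-2\ge a(n)$. ∎

**COROLLARY 3.1.** *The least $N$ such that every convex $C^{1,1}$-function on $\mathbb R^n$ has, at every point, an approximate Hessian of at most $N$ positive semidefinite matrices is $a(n)+2$. If the matrices must also be symmetric, there is no such $N$. For $f\in\mathcal F(\alpha,\beta)$ with $\alpha>0$, at most $a(n)+2$ positive definite matrices suffice.*

PROOF. Apply Theorem 3.1 to $\partial_H^2f(x)$, with $Q=0$ or $Q=\alpha I$, and apply Theorem 3.2 with $\alpha=0$. ∎

Symmetry without positivity is also inexpensive. Define symmetric matrices $W_2,\dots,W_{2n}$ by $\langle W_su,v\rangle=\sum_{i+j=s}u_iv_j$, and put $W_1=-\sum_{s\ge2}W_s$. A product of nonzero polynomials is nonzero, so $\max_s\langle W_su,v\rangle\ge\rho|u||v|$ for some $\rho>0$. A large multiple of these $2n$ matrices is therefore an approximate Hessian wherever one exists. It is only the combination of symmetry and positivity that is costly.

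## 4. Symmetric approximate Hessians

For $\kappa>1$, let $s(n,\kappa)$ be the least $N$ such that every $f\in\mathcal F(1,\kappa)$ has, at every point, an approximate Hessian of at most $N$ symmetric positive definite matrices. By scaling, this covers every class with condition number $\kappa$. In this section $\alpha=1$ and $\beta=\kappa$.

If $M\ne0$ is symmetric positive semidefinite and $e$ is a unit eigenvector for its largest eigenvalue, then
$$|\langle e,u\rangle|\,|Mu|\le\langle Mu,u\rangle\qquad\forall u.\tag{4.1}$$
This follows by multiplying the inequalities $|Mu|^2\le\|M\|\langle Mu,u\rangle$ and $\|M\|\langle e,u\rangle^2\le\langle Mu,u\rangle$. Thus a symmetric positive semidefinite matrix can turn $u$ through nearly a right angle only when $u$ is close to one hyperplane. This is the source of the lower bound.

The dependence on $n$ comes from the following elementary lemma, which is in the spirit of Ball and Prodromou [1].

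**LEMMA 4.1.** *If the convex hull of $z_1,\dots,z_N\in\mathbb R^d$ contains the ball of radius $R>0$ about $0$, then*
$$\Sigma:=\sum_{i=1}^N\min\Big\{1,\frac{|z_i|^2}{dR^2}\Big\}\ge\frac d4.$$

PROOF. Let $D=\{i:|z_i|^2>dR^2\}$ and $Z=\sum_{i\notin D}z_iz_i^T$. Since $\operatorname{tr}Z=dR^2(\Sigma-\#D)$, at most $2(\Sigma-\#D)$ eigenvalues of $Z$ exceed $dR^2/2$. Let $E$ be the subspace orthogonal to the corresponding eigenvectors and to all $z_i$ with $i\in D$. Then $\dim E\ge d-2\Sigma$.

The polyhedron $\{v\in E:|\langle z_i,v\rangle|\le1\ \forall i\}$ lies in the ball of radius $1/R$, so it has a vertex $v$. At least $\dim E$ indices satisfy $|\langle z_i,v\rangle|=1$, and none of them belongs to $D$. Hence
$$d-2\Sigma\le\dim E\le\langle Zv,v\rangle\le\frac{dR^2}2|v|^2\le\frac d2.\qquad∎$$

For the upper bound, we say that vectors $b_1,\dots,b_N$ *separate at angle $\phi$* if, whenever unit vectors $u,v$ make an angle of at least $\phi$, some $j$ satisfies $\langle b_j,u\rangle\langle b_j,v\rangle<0$. Such hyperplane arrangements are studied in quantization [2, 6]. To avoid a logarithmic loss, we quantize the phases of two-dimensional Gaussian projections, an idea due to Boufounos [3].

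**LEMMA 4.2.** *There is an absolute constant $c_1$ such that, for all $n\ge2$ and $0<\phi\le\pi$, some family of at most $c_1n/\phi$ vectors in $\mathbb R^n$ separates at angle $\phi$.*

PROOF. Fix $\delta\in(0,1)$ such that a standard Gaussian $2\times2$ matrix has least singular value at least $2\delta$ with probability at least $3/4$. Let $\mathcal U$ be the set of $n\times2$ matrices with orthonormal columns. By the usual volume estimate, $\mathcal U$ contains a $(\delta/10)$-net for the Frobenius norm $\|\cdot\|_F$ with at most $(1+30/\delta)^{2n}$ points. Choose $p=c_2n$, with $c_2$ an absolute positive integer, so that $(1+30/\delta)^{2n}e^{-p/8}<\frac12$.

Let $G_1,\dots,G_p$ be independent standard Gaussian $2\times n$ matrices, and stack them into a $2p\times n$ matrix $G$. By Hoeffding's inequality and the union bound, the following holds with probability greater than $\frac12$: for each net point $U'$, at least $p/2$ of the matrices $G_lU'$ have least singular value at least $2\delta$. Also $\mathbb E\|G\|\le\sqrt{2p}+\sqrt n$ (see [15, Section 7.3]), so $\|G\|\le5\sqrt p$ with probability at least $\frac12$. Fix an outcome with both properties.

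Given $U\in\mathcal U$, take a net point $U'$ within distance $\delta/10$. Then
$$\sum_l\|G_l(U-U')\|_F^2\le\frac{p\delta^2}4,\qquad\sum_l\|G_lU\|_F^2\le50p.$$
At most $p/4$ indices have $\|G_l(U-U')\|_F>\delta$, and fewer than $p/4$ have $\|G_lU\|_F>15$. So for some $l$, both singular values of $G_lU$ lie in $[\delta,15]$.

Now let $u,v$ make an angle of at least $\phi$, and let the columns of $U$ span a plane containing them. With $l$ as above, $x\mapsto G_lx/|G_lx|$ is an odd diffeomorphism from the unit circle of this plane to that of $\mathbb R^2$. Its derivative has modulus at least $\delta/15$. Thus $G_lu$ and $G_lv$ make an angle of at least $\delta\phi/15$.

Put $m=\lfloor15\pi/(\delta\phi)\rfloor+1$, and let $r_1,\dots,r_m$ be normals to $m$ equally spaced lines through the origin of $\mathbb R^2$. Since $\pi/m<\delta\phi/15$, one of these lines strictly separates $G_lu$ from $G_lv$. The $pm$ vectors $G_l^Tr_j$ therefore have the required property. ∎

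**LEMMA 4.3.** *Let $0<\eta<1$, and define $\phi\in(0,\pi/2)$ by $\cos\phi=(\kappa-1)/(\kappa+1-2\eta)$. If $b_1,\dots,b_N$ separate at angle $\phi$, then for large $T$ the set*
$$\{\eta I\}\cup\{\eta I+Tb_jb_j^T:\ 1\le j\le N\}$$
*is an approximate Hessian of every $f\in\mathcal F(1,\kappa)$ at every point.*

PROOF. By Proposition 2.1 and (2.2), it suffices to show that for all unit vectors $u,v$,
$$h(u,v):=\Big(\frac{\kappa+1}2-\eta\Big)\langle u,v\rangle+\frac{\kappa-1}2\le T\max\Big\{0,\ \max_j\langle b_j,u\rangle\langle b_j,v\rangle\Big\}.$$
We have $h(u,v)\ge0$ exactly when $u$ and $-v$ make an angle of at least $\phi$. On this compact set of pairs, the inner maximum is continuous and positive. Any sufficiently large $T$ will do. ∎

**THEOREM 4.1.** *There is an absolute constant $c_0$ such that, for all $n\ge2$ and $\kappa>1$,*
$$\frac1{64}\,n\sqrt\kappa\le s(n,\kappa)\le c_0\,n\sqrt\kappa.$$
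*The lower bound remains valid if symmetric positive semidefinite matrices are allowed. The upper bound is achieved with symmetric matrices $M\succeq\frac12I$.*

PROOF. For the upper bound, take $\eta=\frac12$ in Lemma 4.3. Then $\cos\phi=1-1/\kappa$, so $\phi\ge\sqrt{2/\kappa}$, and Lemma 4.2 applies.

For the lower bound, let $K$ be an approximate Hessian of $f_*$ at $0$ consisting of $N$ symmetric positive semidefinite matrices. Denote its nonzero elements by $M_i$, and choose eigenvectors $e_i$ as in (4.1). Put
$$d=n-1,\qquad R=\frac{\kappa-1}{2\sqrt\kappa},\qquad\tau=\frac{2\kappa}{\kappa+1}.$$
For $|u|=1$, the ball $B(u)$ is given by $|w|^2-(\kappa+1)\langle w,u\rangle+\kappa\le0$. Substitution shows that
$$\tau(u+y)\in B(u)\qquad\text{whenever }y\perp u\text{ and }|y|\le R.\tag{4.2}$$

Let $u$ be a unit vector with $\langle e_i,u\rangle\ne0$ for all $i$, and define
$$z_i=\frac{M_iu}{\langle M_iu,u\rangle}-u\in u^\perp.$$
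By (4.1), $|z_i|\le1/|\langle e_i,u\rangle|$. For $y$ as in (4.2), Proposition 2.1 gives $\tau(u+y)=\sum\lambda_iM_iu$ with $\lambda_i\ge0$. The weights $\lambda_i\langle M_iu,u\rangle/\tau$ then sum to $1$ and express $y$ as a convex combination of the $z_i$. Lemma 4.1, applied in $u^\perp$, yields
$$\frac d4\le\sum_i\min\Big\{1,\frac1{dR^2\langle e_i,u\rangle^2}\Big\}.\tag{4.3}$$

We average this over the unit sphere. For a unit vector $e$ and uniformly distributed $u$,
$$\Pr(|\langle e,u\rangle|\le t)\le t\sqrt d\qquad(t>0).$$
For $n=2$ this follows from $\frac2\pi\arcsin t\le t$ on $[0,1]$. For $n\ge3$ the density of $\langle e,u\rangle$ is at most $\Gamma(n/2)/(\sqrt\pi\,\Gamma(d/2))\le\sqrt{d/(2\pi)}$. Each summand in (4.3) therefore has mean
$$\int_0^1\Pr\Big(|\langle e_i,u\rangle|<\frac1{R\sqrt{ds}}\Big)\,ds\le\int_0^1\frac{ds}{R\sqrt s}=\frac2R.$$
It follows that
$$N\ge\frac{dR}8=\frac{(n-1)(\kappa-1)}{16\sqrt\kappa},$$
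which is at least $n\sqrt\kappa/64$ when $\kappa\ge2$. When $\kappa<2$, it is enough to note that $N\ge n+1$, because $co(K)u$ contains a ball. ∎

In the plane, the count can be determined to within two matrices.

**PROPOSITION 4.1.** *Let $\epsilon=2\arctan(\kappa^{-1/2})$. Then $\pi/\epsilon\le s(2,\kappa)\le\pi/\epsilon+2$. In particular, $s(2,\kappa)=\frac\pi2\sqrt\kappa+O(1)$.*

PROOF. Take $m=\lfloor\pi/\epsilon\rfloor+1$ equally spaced lines through the origin. Their normals separate at every angle greater than $\pi/m$. As $\eta\downarrow0$, the angle in Lemma 4.3 tends to $\epsilon>\pi/m$. Hence $s(2,\kappa)\le m+1$.

Conversely, $\arctan R=\pi/2-\epsilon$. By (4.2), for each $u$ some element of a positive definite approximate Hessian of $f_*$ at $0$ turns $u$ anticlockwise through at least $\pi/2-\epsilon$. A symmetric positive definite matrix turns $u$ towards the line of a leading eigenvector, without crossing that line. If $u$ has polar angle $\theta\in[-\pi/2,\pi/2)$ from that line, such a turn is possible only for $\theta\le-\pi/2+\epsilon$. So each matrix serves an arc of length at most $\epsilon$ in the projective line, whose total length is $\pi$. ∎

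We close this section by comparing approximate Hessians with polytopes that enclose the generalized Hessian. Suppose that the convex hull of $N$ positive semidefinite matrices contains $\partial_H^2f_*(0)=\mathcal I$. Then
$$N\ge\Big(\frac\kappa{n-1}\Big)^{(n-1)/2}.\tag{4.4}$$
To see this, pass to symmetric parts and assume that $\kappa>n-1$. For each unit vector $u$, the hull contains $I+(\kappa-1)uu^T$. So some nonzero vertex $M$ satisfies
$$\operatorname{tr}\big(M(I-uu^T)\big)\le\frac{n-1}\kappa\langle Mu,u\rangle.$$
Since $M\succeq\|M\|ee^T$, with $e$ as in (4.1), this gives $1-\langle e,u\rangle^2\le(n-1)/\kappa$. Such $u$ occupy a fraction at most $((n-1)/\kappa)^{(n-1)/2}$ of the sphere, which proves (4.4). Thus even symmetric approximate Hessians reduce the exponent of $\kappa$ from at least $(n-1)/2$ to $1/2$.

## 5. Conic penalty functions

The function $f_*$ oscillates near the origin. We now show that the cost of symmetry also appears for standard penalty functions with positively homogeneous gradients. For such functions, Lemma 2.1 says that $K$ is an approximate Hessian at $0$ exactly when $\nabla f(u)\in co(K)u$ for all $u$.

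Let $C\subseteq\mathbb R^n$ be a closed convex cone, with distance function $d_C$ and metric projection $P_C$. Then $\frac12d_C^2\in\mathcal F(0,1)$, and its gradient is $u-P_Cu$.

**THEOREM 5.1.** *The function $\frac12d_C^2$ has a finite approximate Hessian of symmetric positive semidefinite matrices at $0$ if and only if $C$ is polyhedral.*

PROOF. Let $C$ be polyhedral. If $P_Cu$ lies in the relative interior of a face $F$, then $P_Cu=\Pi_Fu$, where $\Pi_F$ is the orthogonal projector onto the span of $F$. The finitely many matrices $I-\Pi_F$ therefore form an approximate Hessian.

Conversely, let $K$ be such an approximate Hessian. Let $V$ be the span of $C$, and let $K'=\{M\in K:MV\ne\{0\}\}$. Take a relative boundary point $x$ of $C$ and a unit normal $y\in V$ to $C$ at $x$. Then $\langle x,y\rangle=0$, and $u_t=x+ty$ projects onto $x$ for $t>0$. Hence
$$ty=\sum_{M\in K'}\lambda_M(t)\,Mu_t,\qquad\lambda_M(t)\ge0.$$
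Suppose that $Mx\ne0$ for all $M\in K'$. Then the numbers $\langle Mu_t,u_t\rangle$ are bounded below by a positive constant for small $t$. Taking the inner product with $u_t$ gives $\sum\lambda_M(t)=O(t^2)$. Taking norms then gives $t=O(t^2)$, which is impossible.

The relative boundary of $C$ is thus covered by the proper subspaces $V\cap\ker M$, $M\in K'$, and hence by finitely many hyperplanes of $V$. Each open chamber of this arrangement is connected and misses the boundary, so it is either contained in $C$ or disjoint from $C$. As $C$ is the closure of its relative interior, it is a union of closed chambers. A convex union of finitely many polyhedral cones is polyhedral. ∎

**EXAMPLE 5.1.** Let $n\ge4$ and $\kappa>1$, let $C=\{x:x_1\ge|(x_2,\dots,x_n)|\}$ be the second-order cone, and let
$$f(x)=\tfrac12|x|^2+\tfrac{\kappa-1}2\,d_C(x)^2\in\mathcal F(1,\kappa).$$
We claim that every approximate Hessian of $f$ at $0$ consisting of symmetric positive semidefinite matrices has at least $\sqrt\kappa/9$ elements. Since $\nabla f$ is not linear, at least two are needed, so we may assume that $\kappa\ge162$.

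The gradient preserves the span of the first four coordinates. Replacing each matrix by its leading $4\times4$ block, we may assume that $n=4$. For a unit vector $\theta\in\mathbb R^3$, put
$$x=\frac{(1,\theta)}{\sqrt2},\qquad y=\frac{(-1,\theta)}{\sqrt2},\qquad u=x+\frac y{\sqrt\kappa}.$$
Then $\nabla f(u)=x+\sqrt\kappa\,y$ has norm at least $\sqrt\kappa$, while $\langle\nabla f(u),u\rangle=2$. So some matrix $M$ in the set satisfies $Mu\ne0$ and $|Mu|\ge\frac{\sqrt\kappa}2\langle Mu,u\rangle$.

Write its leading eigenvector as $e=(\gamma,g)$. By (4.1), $|\langle e,u\rangle|\le2/\sqrt\kappa$, and therefore
$$|\gamma+\langle g,\theta\rangle|\le3\sqrt{2/\kappa}\le\tfrac13.$$
This forces $|g|\ge\frac12$. For uniformly distributed $\theta$, the variable $\langle g,\theta\rangle$ is uniform on $[-|g|,|g|]$. One matrix thus serves a fraction at most $6\sqrt{2/\kappa}<9/\sqrt\kappa$ of the vectors $\theta$, which proves the claim.

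The original definition of Jeyakumar and Luc [8] has a lower limit in place of the upper limit in (2.1). Theorem 5.1 and Example 5.1 hold for either definition, since the limits exist. The lower bounds obtained from $f_*$ depend on the stronger definition of [11].

## 6. Second-order optimality conditions

Consider the problem
$$\text{(P)}\qquad\text{Minimize }f(x)\quad\text{subject to }g_i(x)\le0\ (1\le i\le p),\quad h_j(x)=0\ (1\le j\le q).$$
Let $\bar x$ be a feasible point satisfying the Kuhn–Tucker conditions with multipliers $\lambda_i\ge0$ and $\mu_j$. Put $L=f+\sum\lambda_ig_i+\sum\mu_jh_j$ and
$$Y=\{u:\ \langle\nabla g_i(\bar x),u\rangle=0\text{ if }\lambda_i>0,\quad\langle\nabla h_j(\bar x),u\rangle=0\text{ for all }j\}.$$

**PROPOSITION 6.1.** *Let $V$ be a subspace of $\mathbb R^n$. If a $C^1$-function has an approximate Hessian at $x$ whose elements are all positive definite on $V$, then it has one with the same property and at most $a(n)+2$ elements.*

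PROOF. By compactness there are $m,c>0$ such that $\langle My,y\rangle\ge2m|y|^2$ for $y\in V$, and $\|M\|\le c$, for all elements $M$. For $y\in V$ and $z\perp V$,
$$\langle M(y+z),y+z\rangle\ge2m|y|^2-2c|y||z|-c|z|^2\ge m|y|^2-(c+c^2/m)|z|^2.$$
Apply Theorem 3.1, with $Q$ the matrix of the last quadratic form. ∎

The first assertion below is a sufficient condition of a familiar type (compare [11, Section 4]). The new information is the size of the approximate Hessian needed to verify it.

**THEOREM 6.1.** *Let the data of* (P) *be $C^{1,1}$. Suppose that $L$ has an approximate Hessian at $\bar x$ whose elements are all positive definite on $Y$. Then $\bar x$ is a strict local minimizer, and this approximate Hessian can be chosen with at most $a(n)+2\le2n-1$ elements. If its elements must be symmetric, there is no bound depending only on $n$, even for unconstrained strongly convex problems.*

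PROOF. Suppose that $x_k=\bar x+t_ku_k$ is feasible and $f(x_k)\le f(\bar x)$, where $t_k\downarrow0$, $|u_k|=1$ and $u_k\to u$. First-order expansions and the Kuhn–Tucker conditions give $u\in Y$. Moreover, $L(x_k)\le L(\bar x)$ and $\nabla L(\bar x)=0$.

Taking $v=-u$ in (2.1), we obtain $m>0$ such that $\langle\nabla L(\bar x+tu),u\rangle\ge2mt$ for small $t>0$. Hence $L(\bar x+t_ku)\ge L(\bar x)+mt_k^2$ for large $k$. Since $\nabla L=O(t_k)$ on the ball of radius $t_k$ about $\bar x$, we also have $L(x_k)-L(\bar x+t_ku)=o(t_k^2)$. This contradicts $L(x_k)\le L(\bar x)$.

The bound on the number of elements is Proposition 6.1. The last assertion follows from Theorem 4.1, applied to the minimization of $f_*\in\mathcal F(1,\kappa)$ with $\kappa\to\infty$. ∎

Proposition 6.1 also applies when the data are only $C^1$. The sufficient condition of [11, Theorem 4.2] asks, at certain points $x$ near $\bar x$, for positivity in the single direction $x-\bar x$. Take $V=\mathbb R(x-\bar x)$ at those points and $V=\{0\}$ elsewhere. We see that whenever some choice of approximate Hessians satisfies that condition, so does a choice with at most $a(n)+2$ matrices at each point.
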